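# Universal Inference without Data Splitting for Testing Calibration of Mean Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal tests of mean-calibration fit an isotonic regression on one part of the sample and evaluate a likelihood ratio on the other. We ask what it costs to use the same observations for both steps, and we answer this exactly for normal, gamma and Poisson responses. Shrink the isotonic fit towards the predictions, keeping a weight $q$ on the fit. The in-sample likelihood ratio, multiplied by an explicit penalty, then has null expectation one for all sample sizes, predictions and exposures. For normal and gamma responses the penalty is $1-q$ per isotonic step. For Poisson counts, which are our main case, it is a product of ballot probabilities read off the convex minorant of the cumulative claims. The resulting test uses no split and no simulation, and its log-statistic is within $n^{1/3+o(1)}$ of the classical one. We also compute exact growth exponents under cube-root alternatives. The split-free statistic, in a randomized version for Poisson counts, has a strictly larger exponent than the sub-sampled split $L_q$-likelihood ratio statistic, for every split ratio, every power parameter and every fixed number of sub-samples.

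## 1 Introduction

Consider a response $Y$ with features $\mathbf X$, and a given prediction $\mu(\mathbf X)$ of its mean.

**Definition 1.** The prediction is *mean-calibrated* if $\mathbb E[Y\mid\mu(\mathbf X)]=\mu(\mathbf X)$, and *mean-specified* if $\mathbb E[Y\mid\mathbf X]=\mu(\mathbf X)$, almost surely.

In insurance pricing, calibration says that no price cohort subsidizes another. Delong and Wüthrich (2025) test these properties within the exponential dispersion family (EDF), under an ordering assumption that makes them equivalent. Their classical Likelihood Ratio Statistic (LRS) compares the predictions with their isotonic recalibration, and its critical value has to be simulated.

To avoid simulation, they use the universal inference of Wasserman et al. (2020). The recalibration is fitted on a training set and evaluated on a validation set. This gives an *e-variable*, that is, a non-negative statistic with null expectation at most one, so that $1/\alpha$ is a valid critical value. They improve it by averaging over many splits and by shrinking the fit towards the predictions, which gives their split $L_q$-Likelihood Ratio Statistic (L$q$RS).

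We ask a question suggested by this last statistic. *Once the fit has been shrunk, can the split be dropped, and its effect be replaced by an exact correction?* Our results are as follows.

- The answer is yes for normal, gamma and Poisson responses (Theorems 1–3). The main result is Theorem 2, an exact identity for isotonic regression of independent Poisson counts with arbitrary means and exposures.
- The corrected statistic retains the classical log-LRS up to $n^{1/3+o(1)}$ (Theorem 4). No e-variable can improve the exponent $1/3$.
- At the cube-root scale, the correction costs strictly less than any split (Theorem 5).

The closest earlier work on calibration is Henzi et al. (2024), for binary responses. They also remove the dependence on a split, by averaging a sequential statistic over all $n!$ orderings, and they bound its loss by $O(\sqrt n\log n)$ on every sample. This average cannot be computed for realistic $n$, so they return to splitting. Sub-sampling (Dunn et al., 2023) and the recent Gaffke test of Pull and Ramdas (2026) improve universal inference but keep the split. Normalized maximum likelihood (Shtarkov, 1987) avoids the split, but needs an integral over the whole sample space.

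For normal responses, our identity is an instance of the Gaussian change-of-variables formula (Ramer, 1974), and we claim only its use here. Its derivative at $q=0$ is the degrees-of-freedom formula of Meyer and Woodroofe (2000). Bellec (2021) also uses the number of isotonic steps for finite-sample inference.

Counts have no Jacobian, so Theorem 2 needs another argument. For one observation, it says that the generalized Poisson probabilities of Consul and Jain (1973) sum to one. Identities involving convex hulls of Poisson points are given by Privault (2012) and Last and Molchanov (2026). There the points remain Poisson inside the hull, given its vertices. This fails for the minorant of cumulative sums, where one claim moves all later points.

Section 2 gives the set-up and Section 3 recalls the existing statistics. Section 4 develops split-free inference, and Section 5 studies its power. The appendix proves a limit lemma.

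## 2 Statistical set-up

We condition on the features and on the case weights $v_i>0$. The responses $Y_1,\dots,Y_n$ are independent, and they are ordered by their predictions $\mu_1<\dots<\mu_n$. Observations with equal predictions are merged by adding their weights, which changes none of the likelihood ratios in Section 3 that use the full sample. We assume the following.

- **(A)** The responses follow the normal, gamma or Poisson member of the EDF, with known dispersion $\phi$.

Let $\boldsymbol\Gamma$ be the open mean parameter space, and set $w_i=v_i/\phi$. In the Poisson case, $N_i=w_iY_i$ is a Poisson count, which we call the number of claims in cell $i$. We write $\mathcal L(m)$ for the likelihood of a mean vector $m$, and $\mu^*$ for the true mean vector. The null hypothesis is

$$\mathcal H_0:\quad \mu_i^*=\mu_i\quad\text{for all } i=1,\dots,n.$$

This is mean-specification. It coincides with mean-calibration when the true means are a strictly increasing function of the predictions. An e-variable is called *exact* if its expectation under $\mathcal H_0$ equals one.

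## 3 Classical and split inference for mean estimates

Set $W_j=\sum_{i\le j}w_i$ and $S_j=\sum_{i\le j}w_iY_i$ for $0\le j\le n$. The *minorant* of a sequence is its greatest convex minorant with respect to the abscissae $W_j$. Let $G$ be the minorant of $S$. Its *vertices* are the two endpoints and the indices at which its slope changes, and $G_j=S_j$ at every vertex. The isotonic recalibration is

$$\widehat\mu_j=(G_j-G_{j-1})/w_j .$$

It maximizes $\mathcal L$ over non-decreasing vectors (Robertson et al., 1988). Let $K$ be the number of its distinct values. The classical LRS is

$$E^{LRT}=\mathcal L(\widehat\mu)/\mathcal L(\mu).$$

For the split statistics, draw a validation set $\mathcal D_0$ of size $[ns]$ at random, where $s\in(0,1)$. Fit the isotonic regression on the other observations, and extend it as a step function. For $\lambda\in(0,1]$, average the canonical parameters of the fit and of the predictions with weights $\lambda$ and $1-\lambda$. The split L$q$RS $E^{\rm split}_{s,\lambda}$ is the likelihood ratio on $\mathcal D_0$ of these parameters against $\mathcal H_0$.

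The choice $\lambda=1$ gives the split LRS. The sub-sampled, mean power and maximal power statistics of Delong and Wüthrich (2025) take averages or maxima over $B$ splits and over a finite set $\mathcal I$ of values of $\lambda$.

## 4 Split-free inference for mean estimates

For $q\in[0,1)$, define the shrunk means

$$
\widetilde\mu_i=
\begin{cases}
(1-q)\mu_i+q\widehat\mu_i & \text{(normal, Poisson)},\\
\mu_i^{1-q}\,\widehat\mu_i^{\,q} & \text{(gamma)}.
\end{cases}
$$

They lie in $\boldsymbol\Gamma$ even if some recalibrated Poisson means vanish.

**Definition 2.** The *split-free LRS* is

$$E_q=\rho_q\,\frac{\mathcal L(\widetilde\mu)}{\mathcal L(\mu)},$$

where the penalty $\rho_q$ is given in Theorems 1 and 2.

### 4.1 Normal and gamma responses

Here we also allow negative $q$, which is needed in Section 5.

**Theorem 1.** *For normal or gamma responses, set $\rho_q=(1-q)^K$. Then $E_q$ is an exact e-variable for every real $q<1$.*

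**Proof:** Fix a partition of $\{1,\dots,n\}$ into $k$ consecutive blocks. Let $O$ be the open set of samples such that the weighted block means strictly increase, and every proper initial segment of a block has a larger mean than that block. On $O$, the fit $\widehat\mu$ consists of the block means and $K=k$. As the partition varies, these sets are disjoint and cover the sample space up to a null set.

Let $\chi$ be the identity in the normal case and the logarithm in the gamma case. Then $\chi(Y_i)$ follows a location family with location parameter $\chi(\mu_i^*)$. Define $y\mapsto z$ by

$$\chi(z_i)=\chi(y_i)-q\chi(\widehat\mu_i(y)).$$

This map shifts or rescales each block, and it multiplies $\chi$ of each block mean by $1-q>0$. It is therefore a bijection of $O$ onto itself.

In $\chi$-coordinates, its derivative is $\mathrm{Id}-qP$, where $P$ is block diagonal with $k$ stochastic blocks of rank one. The Jacobian is thus $(1-q)^k$. Moreover,

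$$\chi(y_i)-\chi(\widetilde\mu_i)=\chi(z_i)-(1-q)\chi(\mu_i).$$

Hence $\int_O(1-q)^k\mathcal L(\widetilde\mu)\,dy$ is the probability of $O$ under the fixed law with locations $(1-q)\chi(\mu_i)$. Summing over partitions gives one. ∎

### 4.2 Poisson responses

For each cell, define

$$g_j=G_j-S_{j-1},\qquad l_j=w_j\widetilde\mu_j,\qquad b_j=l_j-qg_j .$$

Since $G\le S$, we have $g_j\le\min(N_j,w_j\widehat\mu_j)$ and $b_j\ge(1-q)w_j\mu_j>0$. Set

$$
\rho_{q,j}=1-l_j^{-N_j}\sum_{r\in\mathbb N_0,\ r<g_j}\binom{N_j}{r}\,b_j\,(b_j+qr)^{r-1}\,\big(q(g_j-r)\big)^{N_j-r}.
\tag{4.1}
$$

Only cells with $g_j>0$ are penalized. In such a cell, the minorant rises above the number of claims recorded before the cell. For low claim frequencies we have $g_j\le1$, and the factor of a penalized cell is simply $1-(qg_j/l_j)^{N_j}$.

**Theorem 2.** *For Poisson responses, set $\rho_q=\prod_{j=1}^n\rho_{q,j}$. Then $E_q$ is an exact e-variable for every $q\in[0,1)$. Moreover,*

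$$\frac{b_j}{b_j+qN_j}\le\rho_{q,j}\le1. \tag{4.2}$$

We use the ballot formula of Daniels (1945). If $b>0$ and $U_{(1)}<\dots<U_{(r)}$ are the order statistics of $r$ independent uniform points on $[0,b+qr]$, then

$$\mathbb P\big(U_{(k)}\le b+q(k-1)\text{ for all }k\le r\big)=\frac{b}{b+qr}. \tag{4.3}$$

**Proof:** We construct a random count vector with probability mass function $\rho_q\mathcal L(\widetilde\mu)$. This function then sums to one, which is the assertion.

*Step 1: construction.* Let $\Pi$ be a unit-rate Poisson process. Define

$$A_j=(1-q)\sum_{i\le j}w_i\mu_i,\qquad T_j=\min\{x\ge0:\ \Pi(A_j+qx)\le x\}.$$

The set is almost surely non-empty because $q<1$. If it contains $x$, it also contains the integer $\Pi(A_j+qx)\le x$. Hence $T_j$ is an integer with $\Pi(A_j+qT_j)=T_j$, and $0=T_0\le T_1\le\dots\le T_n$.

Let $H$ be the minorant of $T$, and put

$$\widetilde S_j=\Pi(A_j+qH_j).$$

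This is a non-decreasing integer sequence starting at zero. Since $0\le H_j\le T_j$, the minimality of $T_j$ and the monotonicity of $\Pi$ give

$$H_j\le\widetilde S_j\le T_j .$$

Consequently, $H$ is also the minorant of $\widetilde S$.

*Step 2: the event $\widetilde S=S$.* Fix a count vector with cumulative sums $S$ and minorant $G$. Put $\Lambda_j=A_j+qG_j$, so that $\Lambda_j-\Lambda_{j-1}=l_j$. We claim that $\widetilde S=S$ if and only if

$$\text{(i) }\ \Pi(\Lambda_j)=S_j\ \text{ for all }j,\qquad\text{and}\qquad\text{(ii) }\ T_j\ge G_j\ \text{ for all }j.$$

If $\widetilde S=S$, then $H=G$ by Step 1, and both conditions follow.

Conversely, (ii) gives $H\ge G$, because $G$ is convex. At a vertex $j$ of $G$, condition (i) reads $\Pi(A_j+qG_j)=G_j$. Thus $H_j\le T_j\le G_j$ at every vertex. Since $H$ is convex and $G$ is linear between its vertices, $H\le G$ everywhere. So $H=G$, and (i) gives $\widetilde S=S$.

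*Step 3: condition (ii) separates over cells.* Assume (i), and assume $T_{j-1}\ge G_{j-1}$. The inequality $T_j\ge G_j$ says that

$$\Pi(A_j+qx)>x\quad\text{for all integers }0\le x<G_j .$$

For $x<G_{j-1}$, this holds because $T_j\ge T_{j-1}\ge G_{j-1}$. For $G_{j-1}\le x<S_{j-1}$, it holds because

$$\Pi(A_j+qx)\ge\Pi(\Lambda_{j-1})=S_{j-1}>x .$$

The remaining values are $x=S_{j-1}+r$ with $0\le r<g_j$, and for them $A_j+qx=\Lambda_{j-1}+b_j+qr$. By induction on $j$, given (i), condition (ii) is the intersection of the events

$$C_j=\big\{\Pi(\Lambda_{j-1}+b_j+qr)-\Pi(\Lambda_{j-1})>r\ \text{ for all integers }0\le r<g_j\big\}.$$

As $b_j+qr\le l_j$, the event $C_j$ involves only the points of $\Pi$ in $(\Lambda_{j-1},\Lambda_j]$.

*Step 4: probabilities.* Condition (i) has probability $\mathcal L(\widetilde\mu)$. Given (i), the $j$-th interval contains $N_j$ independent uniform points, independently over $j$.

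Suppose that the condition in $C_j$ first fails at $r$. This means that exactly $r$ points lie in the initial stretch of length $b_j+qr$, and that they satisfy the event in (4.3). Its conditional probability is

$$\binom{N_j}{r}\Big(\frac{b_j+qr}{l_j}\Big)^{r}\Big(\frac{q(g_j-r)}{l_j}\Big)^{N_j-r}\frac{b_j}{b_j+qr}.$$

Summing over $r$ shows that $\mathbb P(C_j\mid\text{(i)})=\rho_{q,j}$. Hence $\mathbb P(\widetilde S=S)=\rho_q\mathcal L(\widetilde\mu)$.

Finally, stretch the $j$-th interval to length $b_j+qN_j\ge l_j$, and impose the condition in $C_j$ for all $r<N_j$. Both changes can only lower its probability, so (4.3) gives (4.2). ∎

**Example:** Take unit weights and write $a_j=(1-q)\mu_j$. For $n=1$, the penalty is $a_1/(a_1+qN_1)$, and $\rho_q\mathcal L(\widetilde\mu)$ is the generalized Poisson law.

For $n=2$, put $A=a_1+a_2$. The samples $(2,0)$, $(1,1)$ and $(0,2)$ receive the masses

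$$\tfrac12a_1(a_1+2q),\qquad a_1a_2,\qquad \tfrac12a_2(a_2+2q),$$

each multiplied by $e^{-A-2q}$. Their sum is $\frac12A(A+2q)e^{-A-2q}=\mathbb P(T_2=2)$, as the proof requires.

### 4.3 Poisson responses with scattered claims

A randomized version of the Poisson statistic has the same penalty as in Theorem 1. Place the claims of cell $j$ independently and uniformly in $(W_{j-1},W_j]$, and put $\mu(t)=\mu_j$ on this interval. Under $\mathcal H_0$, the positions $t_1<\dots<t_N$ form a Poisson process with intensity $\mu(\cdot)$.

For this version, $G$ is the greatest convex minorant of the points $(0,0)$, $(t_k,k-1)$ and $(W_n,N)$. Its right derivative is $\widehat\mu(t)$, and $\widetilde\mu=(1-q)\mu+q\widehat\mu$. Call claim $k$ a *vertex claim* if $G(t_k)=k-1$, and let $K$ be the number of vertex claims. Define

$$
E_q^\circ=(1-q)^K\exp\Big(-\int_0^{W_n}(\widetilde\mu-\mu)\,dt\Big)\prod_{k\text{ not a vertex claim}}\frac{\widetilde\mu(t_k)}{\mu(t_k)}.
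$$

Set $E_q^\circ=0$ if $\widetilde\mu$ is not everywhere positive, which can only happen for $q<0$.

**Theorem 3.** *The statistic $E^\circ_q$ is an e-variable for every real $q<1$.*

**Proof:** Put $A(t)=(1-q)\int_0^t\mu$, $\Lambda=A+qG$ and $u_k=\Lambda(t_k)$. We only need configurations with $\widetilde\mu>0$, for which $\Lambda$ is strictly increasing. Integrating over these configurations, the null expectation is

$$
\sum_{N\ge0}e^{-A(W_n)-qN}\int\prod_{\text{vertex}}(1-q)\mu(t_k)\prod_{\text{other}}\widetilde\mu(t_k)\;dt_1\cdots dt_N. \tag{4.4}
$$

Outside a closed null set, the set of vertex claims is locally constant. For a vertex claim, $u_k=A(t_k)+q(k-1)$. Any other $u_k$ depends only on $t_k$ and on the positions of the vertex claims. The derivative of $t\mapsto u$ is therefore triangular, and its determinant is the integrand in (4.4).

The map is injective for fixed $N$. Indeed, let $\bar t$ have the same image as $t$, with associated functions $\bar G$ and $\bar\Lambda$. Suppose that $\bar G(t_k)>k-1$ at a vertex claim of $t$. Since $\bar G(\bar t_k)\le k-1$, there is $x\in[\bar t_k,t_k)$ with $\bar G(x)=k-1$. Then

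$$u_k=\bar\Lambda(\bar t_k)\le A(x)+q(k-1)<A(t_k)+q(k-1)=u_k,$$

a contradiction. So $\bar G\le G$ at the vertices of $G$, and hence everywhere. By symmetry $\bar G=G$, and therefore $\bar t=t$.

The $N$-th term of (4.4) is thus the probability that $\Pi$ has exactly $N$ points in $[0,A(W_n)+qN]$ and that these lie in the image of the map. These events are disjoint for different $N$. For $q\le0$, the equation $\Pi(A(W_n)+qN)=N$ has at most one solution. For $q>0$, every image satisfies $u_k\le A(W_n)+q(k-1)$ for all $k$, so $N$ must be the smallest solution. Hence (4.4) is at most one. ∎

### 4.4 The split-free test

---

**Split-free test of mean-calibration/mean-specification**

- Fit one isotonic regression to the whole sample.
- Compute $\overline E=\int_0^1E_q\,dq$.
- Reject $\mathcal H_0$ at level $\alpha$ if $\overline E\ge1/\alpha$.

---

**Corollary 1.** *Under (A), this test has type I error at most $\alpha$. So does the test based on the classical LRS that rejects when*

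$$\int_0^1\rho_q\,(E^{LRT})^q\,dq\ge1/\alpha .$$

**Proof:** By Tonelli's theorem, $\overline E$ is an exact e-variable, and Markov's inequality applies. In all three families, $q\mapsto\log\mathcal L(\widetilde\mu)$ is concave. Hence

$$E_q\ge\rho_q\,(E^{LRT})^q, \tag{4.5}$$

which proves the second claim. ∎

**Remark 1.** An average over any fixed grid in $[0,1)$ may replace the integral without affecting validity. The second rule gives the classical LRS a finite-sample critical value without simulation. For normal and gamma responses, this value depends only on $K$ and $\alpha$.

## 5 Power of the split-free test

In this section all case weights equal one, and $\phi=1$ in the Poisson case.

### 5.1 Comparison with the classical LRS

**Theorem 4.** *Let (A) hold. Assume that $\mu^*$ is non-decreasing, and that all $\mu_i$ and $\mu_i^*$ lie in a fixed compact subset of $\boldsymbol\Gamma$. For every $\eta>0$, with probability tending to one,*

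$$\log E^{LRT}-n^{1/3+\eta}\le\log\overline E\le\log E^{LRT}.$$

**Proof:** The upper bound holds because $\rho_q\le1$ and $\widetilde\mu$ is non-decreasing.

For the lower bound, let $M=K$ for normal and gamma responses, and $M=\#\{j:g_j>0\}$ for Poisson responses. Integrate (4.5) over $q\in[1-2/n,1-1/n]$. The saturated model shows that $\log E^{LRT}=O_P(n)$. Together with (4.2), this gives

$$\log\overline E\ge\log E^{LRT}-(1+M)\,O_P(\log n).$$

We first bound $K$. Cut the sample into $O(n^{1/3})$ runs of length at most $n^{2/3}$, on each of which $\mu^*$ varies by at most $n^{-1/3}$. A vertex of $G$ inside a run is also a vertex of the minorant of that run.

For i.i.d. continuous increments, the number of faces of the minorant is distributed as the number of cycles of a uniform permutation (Sparre Andersen, 1954). Its second moment is therefore $O(\log^2n)$. This bound also holds for i.i.d. counts, since vertices persist under small perturbations.

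Compare the true law on a run with the i.i.d. law at its first mean. The likelihood ratio has second moment at most $\exp(Cn^{2/3}n^{-2/3})=O(1)$. The Cauchy–Schwarz inequality now gives $\mathbb E[K]=O(n^{1/3}\log n)$.

It remains to bound $M$ for Poisson counts. For $j<n$, let $Q_j$ be the event that $(j,S_{j-1})$ lies strictly below the minorant of the points $(i,S_i)$, $i\ne j$. It contains $\{g_j>0\}$, and it depends on $(N_j,N_{j+1})$ only through their sum.

On $Q_j\cap\{N_j=0\}$, the index $j$ is a vertex. Since $\mu_j^*\le\mu_{j+1}^*$, we have $\mathbb P(N_j=0\mid N_j+N_{j+1}=r)\ge2^{-r}$. Hence

$$\sum_{j<n}\mathbb P\big(g_j>0,\ N_j+N_{j+1}\le r\big)\le2^r\,\mathbb E[K].$$

Take $r=(\eta/2)\log_2n$. With probability tending to one, all sums $N_j+N_{j+1}$ are at most $r$. Thus $M=O_P(n^{1/3+\eta/2}\log n)$, which completes the proof. ∎

### 5.2 Comparison with the sub-sampled split L$q$RS

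We now let the miscalibration have the same order as the error of isotonic regression.

- **(B)** The predictions and true means are $\mu_i=\psi(U_{(i)})$ and $\mu_i^*=\mu_i+n^{-1/3}h(U_{(i)})$. Here $U_{(i)}$ are uniform order statistics, $\psi:[0,1]\to\boldsymbol\Gamma$ and $h$ are continuously differentiable, and $\psi'>0$.

Let $V(m)$ be the variance of a response with mean $m$. Let $Z$ be a two-sided standard Brownian motion, and let $r_0$ be the second moment of the minimizer of $Z(z)+z^2/2$. Define

$$D=\int_0^1\frac{h^2}{V(\psi)}\,dx,\qquad R=r_0\int_0^1\Big(\frac{\psi'^2}{V(\psi)}\Big)^{1/3}dx .$$

The first quantity measures miscalibration, and the second measures estimation error. For Poisson responses, we bound the training fit of the split statistic from below by a fixed constant in $(0,\psi(0))$, so that its canonical parameter exists.

**Theorem 5.** *Let (A) and (B) hold. In the Poisson case, use $E_q^\circ$ in place of $E_q$, also in $\overline E$. The following limits hold in probability.*

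*(a) For $q\in[0,1)$,*

$$n^{-1/3}\log E_q\to F(q):=q(D+2R)-\tfrac{q^2}2(D+R)+2R\log(1-q),$$

*and $n^{-1/3}\log\overline E\to\max_qF(q)$.*

*(b) For $s\in(0,1)$ and $\lambda\in(0,1]$,*

$$n^{-1/3}\log E^{\rm split}_{s,\lambda}\to F_s(\lambda):=s\Big[\lambda D-\tfrac{\lambda^2}2\big(D+(1-s)^{-2/3}R\big)\Big].$$

*(c) If $q=1-\sqrt{1-s+s(1-\lambda)^2}$, then $F(q)>F_s(\lambda)$ for all $\psi$ and $h$.*

*Consequently, for any fixed $s$, $B$ and finite $\mathcal I$, there is $c>0$ such that, with probability tending to one, $\overline E$ exceeds all $B|\mathcal I|$ split statistics by a factor of at least $\exp(cn^{1/3})$.*

**Proof:** We apply Lemma 1 of the appendix. The extreme fitted values are extrema of running averages from the two ends of the sample. They are therefore bounded in probability, and bounded away from zero in the gamma case. Apart from the prescribed Poisson lower bound, the truncation in the lemma is thus inactive with probability arbitrarily close to one, once its interval is large enough. We work on this event. Part (b) is then Lemma 1(b).

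*Part (a).* We have

$$\log E_q=\ell_n+K\log(1-q)+\Delta_n,$$

where $\ell_n$ is the log-likelihood ratio in Lemma 1(a). The term $\Delta_n$ is zero, except for scattered claims, where it equals $\sum_{\rm vertex}\log(\mu/\widetilde\mu)(t_k)$. By Lemma 1(c), $|\Delta_n|\le\eta K+o_P(n^{1/3})$ for every $\eta>0$. So it suffices to show that $n^{-1/3}K\to2R$.

The number $K$ does not depend on the values of the predictions. We may therefore apply Theorem 1 or 3 with $\mu^*$ as the null vector, and with a small $q$ of either sign. Markov's inequality and Lemma 1 with $D=0$ give

$$K\log(1-q)\le\big(-2qR+\tfrac{q^2}2R\big)n^{1/3}+\eta K+o_P(n^{1/3}).$$

A negative $q$ bounds $K$ from above, and a positive $q$ bounds it from below. Letting $\eta\to0$ and then $q\to0$ gives $n^{-1/3}K\to2R$.

The functions $q\mapsto\log E_q$ are concave, and $F(q)\to-\infty$ as $q\to1$. Pointwise convergence therefore gives locally uniform convergence on $(0,1)$ and convergence of the maxima. The limit for $\overline E$ follows.

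*Part (c).* Write $\bar q=1-q$. The choice of $q$ means that $q(1+\bar q)=s\lambda(2-\lambda)$, so the terms containing $D$ agree. It remains to show

$$q^2-4q-4\log(1-q)<s\lambda^2(1-s)^{-2/3}. \tag{5.1}$$

Put $x=(1-s)/\bar q\in(0,1)$. By the Cauchy–Schwarz inequality,

$$s(2-\lambda)^2\le(1+\bar q)\Big(s+\frac{s(1-\lambda)^2}{\bar q}\Big)=(1+\bar q)^2(1-x).$$

Hence $s\lambda^2\ge q^2/(1-x)$. Since $(1-x)x^{2/3}\le(108/3125)^{1/3}<1/3$, the right side of (5.1) exceeds $3q^2(1-q)^{-2/3}$.

After division by $q^2$, we compare the two series

$$3+\sum_{k\ge1}\frac4{k+2}\,q^k\qquad\text{and}\qquad3(1-q)^{-2/3}=3+\sum_{k\ge1}c_kq^k .$$

Here $c_1=2>4/3$, and $c_{k+1}/c_k=(k+2/3)/(k+1)\ge(k+2)/(k+3)$. Thus $c_k>4/(k+2)$ for all $k$, which proves (5.1). ∎

**Example:** The table evaluates the exponents of Theorem 5, in units of $R$.

| $D/R$ | Split LRS, $s=1/2$ | Best split L$q$RS, $s=1/2$ | Split-free $\overline E$ |
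|---|---|---|---|
| 1 | −0.147 | 0.097 | 0.115 |
| 5 | 0.853 | 0.949 | 1.364 |
| 20 | 4.603 | 4.632 | 7.852 |

As $D/R\to\infty$, the split-free exponent is asymptotic to $D/2$, the exponent obtained with known true means. The even split reaches half of this.

**Remark 2.** For $h=0$ and $q=1$, Lemma 1 gives $\log E^{LRT}\ge(\frac32R+o_P(1))n^{1/3}$. Every e-variable is bounded in probability under $\mathcal H_0$. So the exponent $1/3$ in Theorem 4 cannot be lowered for any e-variable.

## 6 Conclusions

For normal, gamma and Poisson responses, the effect of reusing the data in isotonic recalibration can be corrected exactly. One isotonic fit then gives a deterministic e-variable with critical value $1/\alpha$, for all sample sizes and exposures.

The power results are asymptotic, and we report no simulations. Theorem 5 keeps the number of sub-samples fixed. For Poisson counts it concerns the scattered statistic, whereas Theorems 2 and 4 concern the deterministic one. We have not found a closed-form penalty for binomial responses or for the other members of the EDF.

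## Appendix A. Cube-root limits of shrunk likelihood ratios

The proof below uses the level-set method of Groeneboom (1985) and the argmax theorem of Kim and Pollard (1990). The relation between the number of steps and the estimation error, which reappears in Theorem 5(a), is known in the Brownian model (Groeneboom, 2011).

Let $I$ be a compact interval whose interior contains $\psi([0,1])$. Let $m(b,a)\in\boldsymbol\Gamma$ be continuously differentiable for $b$ near $\psi([0,1])$ and $a\in I$, with

$$m(b,b)=b,\qquad\partial_2m(b,b)=q .$$

Arithmetic, geometric and canonical shrinkage all have this form. Let $f$ be the isotonic fit truncated to $I$, and let $\ell_n$ be the log-likelihood ratio of $m(\mu,f)$ against $\mu$.

**Lemma 1.** *Under (A) and (B), the following hold in probability.*

*(a) If the whole sample is used for fitting and evaluation, with or without scattering, then $n^{-1/3}\ell_n\to q(D+2R)-q^2(D+R)/2$.*

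*(b) For a split with ratio $s$, $n^{-1/3}\ell_n\to F_s(q)$.*

*(c) For scattered claims and every $\eta>0$, the number of claims with $|f-\mu|>\eta$ is $o_P(n^{1/3})$.*

*The statements remain true with $\mu$ replaced by $\mu^*$ and $D$ by zero.*

**Proof:** By the Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities, the following two properties hold with probability tending to one:

- $\max_i|U_{(i)}-i/n|\le n^{-2/5}$;
- every run of $\lceil\log^2n\rceil$ indices has validation fraction within $(\log n)^{-1/4}$ of $s$.

It suffices to treat deterministic sequences of designs and splits with these properties. Constants $c,C>0$ below do not depend on $n$ or on $a\in I$.

*Step 1: level sets.* Regard all mean vectors as right-continuous step functions on $[0,n]$. Let $dS$ have density $Y_i$ on cell $i$, or be the counting measure of the scattered claims. Let $\mathcal T$ and $\mathcal V$ be the unions of the cells used for fitting and for evaluation.

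For a level $a$, let $\hat t$, $t_0$ and $t_*$ be the first points at which $f$, $\mu$ and $\mu^*$ exceed $a$, each set to $n$ if there is none. The score for the mean is $(y-m)/V(m)$. Fubini's theorem gives $\ell_n=\int_IX_n(a)\,da$, where

$$X_n(a)=\int_{\mathcal V\cap[\hat t,t_0)}\omega\,\big(dS-m(\mu,a)\,dt\big),\qquad\omega=\frac{\partial_2m(\mu,a)}{V(m(\mu,a))}.$$

Integrals over intervals are oriented. By the minorant representation, $\hat t$ minimizes

$$t\mapsto\int_{\mathcal T\cap[t_*,t)}(dS-a\,dt). \tag{A.1}$$

*Step 2: moments.* Write $t=t_*+n^{2/3}z$, and let $\hat z$ correspond to $\hat t$. Put $d(t)=\int_{t_*}^t(\mu^*-a)\,dt'\ge0$. The first design property gives

$$d(t)\ge c\,n^{1/3}(z^2-1).$$

The second property and the monotonicity of $\mu^*$ show that the expectation of (A.1) is at least $c\,d(t)-C\log^2n$.

For any bounded deterministic weight $\nu$ that is constant on cells, the variable

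$$\sup_t\ \frac{n^{-1/3}}{1+|z|}\,\Big|\int_{[t_*,t)}\nu\,(dS-\mu^*dt')\Big|$$

is bounded in every $L^p$. Indeed, by the Doob and Rosenthal inequalities, the supremum of the scaled integral over $|z|\le2^k$ has norm $O(2^{k/2})$, and we sum over dyadic ranges.

Since (A.1) is non-positive at $\hat t$, it follows that $\hat z$ and $n^{-1/3}d(\hat t)$ are bounded in every $L^p$. Between $t_*$ and $t_0$ we have $|\mu^*-a|\le Cn^{-1/3}$. Hence $|t_0-t_*|\le Cn^{2/3}$ and $d(t_0)\le Cn^{1/3}$. Finally,

$$|\mu^*-m(\mu,a)|\le C\big(n^{-1/3}+|\mu^*-a|\big).$$

Thus $n^{-1/3}X_n(a)$ is bounded in every $L^p$, uniformly in $a$.

*Step 3: levels outside the range.* Fix $a\notin\psi([0,1])$. For large $n$, we have $t_0=t_*\in\{0,n\}$ and $d(t)\ge c_a|t-t_*|$ with $c_a>0$. Step 2 gives $\hat z\to0$. By Doob's inequality, the centered integrals between $t_*$ and $\hat t$ are then $o_P(n^{1/3})$. The minimizing property shows that $d(\hat t)$, $|\hat t-t_*|$ and $X_n(a)$ are all $o_P(n^{1/3})$.

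*Step 4: levels inside the range.* Fix $a=\psi(x)$ with $0<x<1$. Put $\gamma=\psi'(x)$, $\sigma^2=V(a)$ and $z_0=h(x)/\gamma$. Then $n^{-2/3}(t_0-t_*)\to z_0$. Locally uniformly in $z$, we have $\omega\to q/\sigma^2$ and

$$n^{1/3}(\mu^*-a)\to\gamma z,\qquad n^{1/3}\big(\mu^*-m(\mu,a)\big)\to\gamma\big(qz+(1-q)z_0\big).$$

Let $(\beta,\beta')$ be $(1,1)$ in case (a) and $(1-s,s)$ in case (b). By the functional central limit theorem, (A.1) divided by $n^{1/3}$ converges in distribution, locally uniformly, to

$$\sigma\sqrt\beta\,Z(z)+\beta\gamma z^2/2 .$$

This process has an almost surely unique minimizer $\tau$, and $\hat z$ is tight. So $\hat z$ converges to $\tau$ jointly with the partial-sum processes, and

$$
n^{-1/3}X_n(a)\Rightarrow\frac q{\sigma^2}\Big[\sigma\sqrt{\beta'}\,\big(Z'(z_0)-Z'(\tau)\big)+\beta'\gamma\int_\tau^{z_0}\big(qz+(1-q)z_0\big)\,dz\Big]. \tag{A.2}
$$

Here $Z'=Z$ in case (a), and $Z'$ is an independent copy of $Z$ in case (b).

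Symmetry and Brownian scaling give

$$\mathbb E[\tau]=0,\qquad\mathbb E[\tau^2]=r_0\big(\sigma^2/(\beta\gamma^2)\big)^{2/3}.$$

For $\beta=1$, the expected minimum $e(\gamma)$ is proportional to $\gamma^{-1/3}$, and $e'(\gamma)=\mathbb E[\tau^2]/2$. Hence $e(\gamma)=-\frac32\gamma\mathbb E[\tau^2]$, and $\sigma\mathbb E[Z(\tau)]=-2\gamma\mathbb E[\tau^2]$. The limit in (A.2) therefore has expectation

$$\frac{\beta'\gamma}{\sigma^2}\Big[\big(q-\tfrac{q^2}2\big)z_0^2+\big(2q\,\mathbf 1_{\text{case (a)}}-\tfrac{q^2}2\big)\mathbb E[\tau^2]\Big].$$

Integration with $da=\gamma\,dx$ gives the constants in (a) and (b).

*Step 5: conclusion.* For two distinct levels, the limits (A.2) arise from disjoint groups of observations. They therefore hold jointly and are independent. By Step 2 and bounded convergence, the mean of $n^{-1/3}\ell_n$ converges to the stated constant and its variance tends to zero. This proves (a) and (b).

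For (c), apply Steps 2 and 3 to a fine finite grid of levels. By monotonicity, $|f-\mu|\le\eta$ with probability tending to one, except on two end intervals of length $o_P(n^{1/3})$. These intervals contain $o_P(n^{1/3})$ claims.

Replacing $\mu$ by $\mu^*$ sets $t_0=t_*$ and $z_0=0$, and changes nothing else. ∎
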